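# Limits of Outlier Removal for Individually Fair $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual fairness asks that each of $n$ points have one of the $k$ centers among its $n/k$ nearest neighbors. This can raise the $k$-means cost by an unbounded factor, but the standard example relies on a few isolated points, which an algorithm with outliers may discard. We ask how many points must be discarded before some clustering of the rest is both fair up to a constant factor $\gamma$ and within a factor $\alpha$ of their unconstrained optimum. Let $2\le L\le k$ and $n\ge k^3$. We construct datasets on the line, of aspect ratio at most $(\alpha n)^L$, in which only $O(n/\sqrt L)$ points can be retained. If the fair radii are recomputed on the retained points, the bound becomes $O(n\log L/L)$. For $\alpha\ge10^6$, and for $\gamma\ge3$ and $\gamma\ge7$ respectively, both bounds are tight: every metric space with such an aspect ratio attains them up to a constant factor. The impossibility results also hold when near-optimality is replaced by single-swap local optimality.

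## 1 Introduction

When a clustering decides where a service is provided, a low total cost does not protect each person who uses it. Jung et al. (2020) therefore require that every point have a center within its *fair radius*, the distance to its $n/k$-th nearest neighbor. The two goals can conflict. As an example, suppose that $k$ clinics must serve several towns and $k-1$ very remote farms. The cheapest solution builds a clinic at every farm and leaves a single clinic for all the towns, while a fair solution costs far more. If the farms are set aside as outliers, this conflict disappears.

It is natural to hope that this always happens. Formally, given a set $X$ of $n$ points, we want a large subset $Y$ and $k$ centers that are approximately fair for $Y$ and approximately optimal for ordinary $k$-means on $Y$. We show that $Y$ may have to be a vanishing fraction of $X$, and we determine this fraction for a wide range of parameters.

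**Clustering with outliers.** Charikar et al. (2001) began the study of approximation algorithms for clustering with outliers, and Krishnaswamy et al. (2018) gave a constant-factor approximation for $k$-means with $m$ outliers. Local search has an unbounded locality gap if it must respect both $k$ and $m$ (Friggstad et al., 2018). The method of Gupta et al. (2017) instead discards extra points, and stops at centers that are locally optimal for the points that remain.

**Individually fair clustering.** Bicriteria approximations were given by Mahabadi and Vakilian (2020), Negahbani and Chakrabarty (2021), Vakilian and Yalçıner (2022) and Bateni et al. (2024), and for facility location by Dabas et al. (2026). Outliers were considered by Han et al. (2022) for $k$-center and by Maity et al. (2024) for $k$-means.

Our starting point is the LSFO algorithm of Maity et al. (2025). It runs the scheme of Gupta et al., but allows only swaps that keep a center in every *anchor zone*. The stated guarantee is an $O(1)$ approximation to the fair optimum with $m$ outliers, after discarding up to $m+\frac{mk}{\epsilon}\log(n\Delta)$ points, where $\Delta$ is the aspect ratio. We ask whether this allowance, or a larger one, could buy a guarantee against *unconstrained* solutions.

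The closest lower bound that we know is Observation 1.1 of Mahabadi and Vakilian (2020), which shows that an optimal clustering can be arbitrarily unfair. Li et al. (2021) give a similar example for core fairness. Neither allows outliers, and the first rests on $k-1$ isolated points, like the farms above. In form, our question resembles the outlier removal problem of Dunagan and Vempala (2004) and the metric Ramsey problem (Bartal et al., 2005).

Our contributions are as follows. In items 1–3, $\gamma$ is a constant, $2\le L\le k$, $n\ge k^3$ and $\Delta\le(\alpha n)^L$.

1. We construct a dataset on the line in which every $\gamma$-fair solution that is $\alpha$-approximate on its retained points, or locally optimal on them, retains $O(n/\sqrt L)$ points (Theorem 4).
2. When the fair radii are recomputed after the removal, we obtain the smaller bound $O(n\log L/L)$ (Theorem 4).
3. For $\alpha\ge10^6$, we prove that every metric space has $\alpha$-approximate solutions of these two sizes, with $\gamma=3$ and $\gamma=7$ respectively (Theorem 6).
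4. With no bound on $\Delta$, with recomputed radii, and with $k$ at least a constant times $\log^2n$, we give datasets in which only $k+O(\log^2n)$ points can be retained (Corollary 5).

## 2 Preliminaries

Let $X$ be a set of $n\ge k$ distinct points with a metric $d$. The aspect ratio $\Delta$ is the largest distance divided by the smallest nonzero distance. We write $B(x,r)=\{y\in X:d(x,y)\le r\}$, and $\log$ has base 2. For $Y\subseteq X$, let
$$cost(S,Y)=\sum_{y\in Y}d(y,S)^2,\qquad OPT(Y)=\min_{T\subseteq Y,\ |T|\le k}cost(T,Y).$$
A *solution* is a pair $(S,Y)$ with $S\subseteq Y\subseteq X$ and $1\le|S|\le k$. It has centers $S$, *retains* $Y$, and discards $X\setminus Y$ as outliers.

**Definition 1 (Fair radius).** For $y\in Y$, let $\delta_Y(y)$ be the least $r$ with $|B(y,r)\cap Y|\ge|Y|/k$. We write $\delta$ for $\delta_X$.

The triangle inequality gives $|\delta(x)-\delta(y)|\le d(x,y)$.

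**Definition 2 (Fair solutions).** A solution is *$\gamma$-fair* if $d(y,S)\le\gamma\delta(y)$ for all $y\in Y$. It is *$\gamma$-self-fair* if $d(y,S)\le\gamma\delta_Y(y)$ for all $y\in Y$.

The $(\gamma,k,m)$-fair problem of Maity et al. (2025) asks for a cheapest $\gamma$-fair solution with at most $m$ outliers. Self-fairness is the requirement that arises if one first cleans the data and then treats $Y$ as a new dataset.

**Definition 3 (Optimality on the retained points).** A solution is *$\alpha$-optimal* if $cost(S,Y)\le\alpha\,OPT(Y)$. It is *locally optimal* if $|S|=k$ and, for all $u\in Y\setminus S$ and $v\in S$,
$$cost(S\cup\{u\}\setminus\{v\},Y)\ge\Big(1-\frac1{2k}\Big)cost(S,Y).$$

## 3 Proposed Construction

The dataset is a hierarchically separated binary tree (Bartal, 1996), laid out on the line, with scales assigned in depth-first order. At every scale it then looks like a collection of small isolated groups together with very few large ones. We show that a near-optimal solution must spend almost all its centers on the small groups, whichever points it retains. The few centers left over cannot serve much of the large groups fairly.

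### 3.1 The dataset

Fix $\alpha,\gamma\ge1$, an integer $\ell\ge1$, and $N=2^q$ with $2\le N\le n$. Take a complete binary tree with $N$ leaves. List its internal nodes in preorder (a node, its left subtree, then its right subtree). Cut the list into consecutive blocks of $G=\lceil N/\ell\rceil$ nodes, the last possibly shorter. There are at most $\ell$ blocks.

Nodes in the last block have *level* 1, those in the preceding block have level 2, and so on. Leaves have level 0 and height 0. Put
$$K=10\alpha n^2(4\gamma)^q,\qquad g(v)=K^{\mathrm{level}(v)}(4\gamma)^{\mathrm{height}(v)}.$$
A parent's level is at least that of its child, so $g$ grows by a factor of at least $4\gamma$ with each step towards the root.

For a leaf $v$, let $X_v$ consist of $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ points on the line with spacing $1/n$, so that there are $n$ points in all. For an internal node $v$, form $X_v$ by placing the sets of its two children side by side with a gap of $g(v)$. The dataset $X$ is the set at the root.

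**Lemma 1.** *Each $X_v$ has diameter at most $2g(v)$, and $\Delta\le K^{\ell+1}$. Suppose that, in a solution $(S,Y)$, the set $X_v$ meets $Y$ but contains no center. If the solution is $\gamma$-fair, then $|X_v|<n/k$. If it is $\gamma$-self-fair, then $|X_v\cap Y|<|Y|/k$.*

*Proof.* A leaf has diameter less than 1. By induction, an internal node has diameter at most $g(v)+2\cdot2g(v)/4=2g(v)$. Hence $\Delta\le2nK^\ell(4\gamma)^q\le K^{\ell+1}$.

Let $y\in X_v\cap Y$. Every center is separated from $y$ by the gap of a proper ancestor of $v$. Thus $d(y,S)\ge4\gamma g(v)>\gamma\,\mathrm{diam}(X_v)$. The relevant fair radius of $y$ must therefore exceed $\mathrm{diam}(X_v)$, which gives both claims. ∎

### 3.2 Where the centers must lie

A *$j$-class* is a set $X_v$ that is maximal among those with $\mathrm{level}(v)\le j$. For each $j\ge0$, the $j$-classes partition $X$. A class is *small* if $v$ is a leaf and *large* otherwise.

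There are at most $q$ large $j$-classes. To see this, note that the nodes of level above $j$ form a prefix of the preorder list. If the prefix is empty, the only class is $X$. Otherwise, let $v$ be its last node. Every large class is rooted at an internal child of $v$ or at the right child of a proper ancestor of $v$, and there are at most $q$ such nodes.

**Lemma 2.** *Let $(S,Y)$ be $\alpha$-optimal or locally optimal, and put $H=N/\ell+q$. There is a $j$ such that every $j$-class meeting $Y$ contains a center, and the large $j$-classes together contain at most $H$ centers.*

*Proof.* Take the least $j$ with the first property. It exists because $X$ is a class at the top level. If $j=0$, there are no large classes, so assume $j\ge1$.

Some $(j-1)$-class meets $Y$ and has no center. Therefore $\Gamma:=cost(S,Y)\ge K^{2j}$. Every $(j-1)$-class has diameter at most
$$\eta:=2K^{j-1}(4\gamma)^q\le\frac{\sqrt\Gamma}{5\alpha n^2}.$$

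We claim that $Y$ meets more than $k$ of the $(j-1)$-classes. Suppose it does not. Choosing one point of $Y$ in each gives $OPT(Y)\le n\eta^2<\Gamma/\alpha$, so the solution is not $\alpha$-optimal.

It is not locally optimal either. If $|S|=k$, then two centers share a $(j-1)$-class, and removing one of them increases every distance by at most $\eta$. Some $(j-1)$-class contributes at least $\Gamma/k>n\eta^2$ to the cost, and hence has no center. Open a point of $Y$ in that class. By Cauchy–Schwarz, the cost after this swap is at most
$$\Gamma-\frac\Gamma k+2\eta\sqrt{n\Gamma}+n\eta^2<\Big(1-\frac1{2k}\Big)\Gamma.$$
This proves the claim.

The $(j-1)$-classes arise from the $j$-classes by at most $G$ binary splits. So $Y$ meets at least $k+1-G$ of the $j$-classes. At least $k+1-G-q$ of these are small, and each contains a center. At most $G-1+q\le H$ centers remain. ∎

### 3.3 Bounding the number of outliers

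Every leaf has between $n/(2N)$ and $b:=\lceil n/N\rceil\le2n/N$ points.

**Lemma 3.** *Let $(S,Y)$ be $\alpha$-optimal or locally optimal.*

*(a) If it is $\gamma$-fair and $4\le k\le N$, then $|Y|\le kb+8Hn/k$.*

*(b) If it is $\gamma$-self-fair, then $|Y|\le kb+H(2+\log\ell)\,|Y|/k$.*

*Proof.* Take $j$ from Lemma 2, and let $S_1$ be the set of centers in large $j$-classes, so that $|S_1|\le H$. At most $kb$ points lie in leaves that contain a center. Every other point $y\in Y$ lies in a large class, which contains a center of $S_1$. It remains to count these points.

(a) Choose $i$ with $2N/k\le2^i<4N/k$, and call the sets $X_v$ of height $i$ *units*. A unit has between $n/k$ and $8n/k$ points. By Lemma 1, the unit of $y$ contains a center. The unit and the class of $y$ are nested, and both contain a center, so some center lies in both. Thus $y$ shares a unit with a point of $S_1$. There are at most $8Hn/k$ such points.

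(b) Mark the internal nodes $v$ for which $X_v$ meets $S_1$. Since $H\ge2^q/\ell$, the number of marked nodes is at most
$$\sum_{i=0}^{q-1}\min(2^i,H)\le H(2+\log\ell).$$
The lowest node above $y$ whose set contains a center is marked, and $y$ lies in its unique child without a center. By Lemma 1, that child contains fewer than $|Y|/k$ points of $Y$. ∎

**Theorem 4.** *For every $\gamma\ge1$ there is a constant $C_\gamma$ with the following property. Let $\alpha\ge1$, $2\le L\le k$ and $n\ge k^3$. There are $n$-point sets $X_1,X_2\subset\mathbb R$ of aspect ratio at most $(\alpha n)^L$ such that:*

*(a) every $\gamma$-fair solution for $X_1$ that is $\alpha$-optimal or locally optimal retains at most $C_\gamma\,n/\sqrt L$ points;*

*(b) every $\gamma$-self-fair solution for $X_2$ that is $\alpha$-optimal or locally optimal retains at most $C_\gamma\,n\log L/L$ points.*

*Proof.* Put $\ell=\lfloor L/(5+\log\gamma)\rfloor-1$. We may assume that $\ell$, and hence $k\ge\ell$, exceeds a large absolute constant. Otherwise, equally spaced points and a large $C_\gamma$ suffice.

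For any $N\le n$ we have $(4\gamma)^q\le n^{2+\log\gamma}$, so $K\le(\alpha n)^{5+\log\gamma}$. Lemma 1 then gives $\Delta\le(\alpha n)^L$. Both choices of $N$ below satisfy $k\le N\le k^2$, so $q\le2\log k$.

(a) Take $k\sqrt\ell\le N<2k\sqrt\ell$. By Lemma 3(a) and $\ell\le k$,
$$|Y|\le\frac{2n}{\sqrt\ell}+\frac{16n}{\sqrt\ell}+\frac{16n\log k}{k}=O\Big(\frac n{\sqrt\ell}\Big).$$

(b) Let $N$ be the largest power of two not exceeding $k\ell/(4(2+\log\ell))$. Then
$$H(2+\log\ell)\le\frac k4+2\log k\,(2+\log k)\le\frac k2.$$
Lemma 3(b) gives $|Y|\le2kb\le32n(2+\log\ell)/\ell$. ∎

**Corollary 5.** *Let $\alpha,\gamma\ge1$, $n=2^q$ and $2(q+1)(q+2)\le k\le n$. There is an $n$-point subset of the line in which every $\gamma$-self-fair solution that is $\alpha$-optimal or locally optimal retains at most $k+2(q+1)(q+2)$ points.*

*Proof.* Take $N=\ell=n$, so that $b=1$ and $H=q+1$. Lemma 3(b) gives $|Y|\le k+(q+1)(q+2)|Y|/k$. This implies $|Y|\le2k$, and substituting that on the right finishes the proof. ∎

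## 4 Approximation Guarantee

The two rates in Theorem 4 are the true worst-case rates for $\alpha$-optimal solutions, even in general metric spaces.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\ge10^6$, $2\le L\le k$ and $n\ge k^3$. Every $n$-point metric space of aspect ratio at most $(\alpha n)^L$ has*

*(a) an $\alpha$-optimal, 3-fair solution that retains at least $c\,n/\sqrt L$ points, and*

*(b) an $\alpha$-optimal, 7-self-fair solution that retains at least $c\,n\log L/L$ points.*

The proof is in the appendix. If the data has $k$ well-separated groups of the right size, we retain those. If not, random centers serve many points fairly and at short distances. When the local scales of many points are polynomially related, we thin these served points until no $k$ centers can remove most of their cost. Otherwise, we use only a few random centers, in the dense part of the data. The other centers go to a sparse set whose cost dominates and cannot be reduced much even with all $k$ centers.

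## 5 Results and Discussions

For constant $\alpha\ge10^6$, with $2\le L\le k$, $n\ge k^3$ and $\Delta\le(\alpha n)^L$, Theorems 4 and 6 give the following worst-case bounds.

| Fair radii | Constant fairness factor | Points an $\alpha$-optimal solution can retain |
|---|---|---|
| computed on $X$ | $\gamma\ge3$ | $\Theta(n/\sqrt L)$ |
| recomputed on $Y$ | $\gamma\ge7$ | $\Theta(n\log L/L)$ |

**The fair benchmark is necessary.** If $Y$ omits at most $m$ points, then $OPT(Y)$ is at least the unconstrained optimum with $m$ outliers. So on $X_1$, the $(\gamma,k,m)$-fair optimum exceeds $\alpha$ times that optimum *simultaneously for every* $m<n-C_\gamma n/\sqrt L$.

For example, fix $\alpha,\gamma,\epsilon$ and let $k=L$ be a large constant. The aspect ratio is polynomial in $n$, and the outlier allowance of LSFO is $O(m\log n)$. Yet any $\gamma$-fair, $\alpha$-optimal solution must discard 99% of the points. This does not contradict a guarantee against the fair optimum with $m$ outliers.

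**Restricting the swaps is necessary.** The appendix of Maity et al. (2025) states its termination condition for every swap, while LSFO tests only swaps that respect the anchor zones. Discarding further points can only lower the cost, so for $\epsilon\le1/2$ the unrestricted condition implies local optimality as in Definition 3. By Theorem 4, no algorithm can meet that condition with a $\gamma$-fair output on $X_1$ unless it discards $n-O(n/\sqrt L)$ points, whatever its running time.

## 6 Conclusion

The conflict between individual fairness and the $k$-means cost can survive the removal of almost all the data, even on the line. For $2\le L\le k$, $n\ge k^3$ and large enough approximation factors, we determined how much data can be retained under both conventions for the fair radius. We have not optimized the constants, and $c$ in Theorem 6 is very small. It remains open whether the same rates hold with fairness factor 2, and whether they can be attained by locally optimal solutions.

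## Appendix A: Proof of the approximation guarantee

**Parameters.** Fix $c_0>0$ with $\ln(1/(200c_0))\ge25600$. Put $p=c_0/\sqrt L$ for part (a) of Theorem 6, and $p=c_0\ln L/L$ for part (b). In both cases $c_0/(2k)\le p\le c_0/\sqrt L$. Define
$$s=\lfloor pn/k\rfloor,\qquad t=\frac n{200k},\qquad J=\frac{\ln(t/s)}{800}\ \ge\ 32+\frac{\ln L}{1600}.$$
We may assume that $n$ exceeds a large absolute constant, since otherwise retaining one point suffices. As $n\ge k^3$, we then have $s\ge n^{1/4}$. Also $ks\ge pn/2$, so it is enough to retain $\Omega(ks)$ points.

Let $\rho(x)$ be the least $r$ with $|B(x,r)|\ge s$, so that $0<\rho(x)\le\delta(x)$. Let $D_1$ and $D_2$ be the $\lceil n/2\rceil$-th and $\lceil3n/4\rceil$-th smallest values of $\rho$. At least $n/2$ points have $\rho\le D_1$, at least $n/4$ have $\rho\in[D_1,D_2]$, and at least $n/4$ have $\rho\ge D_2$.

**Cells and sparsity.** Given centers $S$, define the *cell*
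$$E_a(x)=\{z\in X: d(z,x)<d(x,S)/a\}.$$
If $y,z\in E_{2a+1}(x)$, then $d(y,z)<\frac{2}{2a+1}d(x,S)$ and $d(y,S)>\frac{2a}{2a+1}d(x,S)$. Hence
$$y,z\in E_{2a+1}(x)\ \Longrightarrow\ z\in E_a(y).\tag{1}$$

Call a solution $(S,Y)$ *$\sigma$-sparse* if $|E_7(x)\cap Y|\le\sigma$ for all $x\in X$. If also $|Y|>k\sigma$, then $\delta_Y(y)\ge d(y,S)/7$ for all $y\in Y$, so the solution is 7-self-fair. Cells contain no centers, and they shrink when centers are added.

### A.1 Thinning and sampling

For a weight function $\phi$, we write $\phi(F)=\sum_{y\in F}\phi(y)$.

**Lemma 7.** *Fix $S$, $a\ge1$ and $f>0$. Let $F\subseteq X$ carry weights $0\le\omega(y)\le\phi(y)\le f$, with $\omega(F\cap E_a(x))\le f$ for all $x\in X$. There is $F'\subseteq F$ with $\phi(F')\ge\omega(F)/2$ and $\phi(F'\cap E_{2a+1}(x))\le2f$ for all $x\in X$.*

*Proof.* Let $F'$ be maximal subject to the last condition. Each $z\in F\setminus F'$ lies in a cell $E_{2a+1}(x)$ with $\phi(F'\cap E_{2a+1}(x))>f$. By (1), $z\in E_a(y)$ for every $y$ in that cell. Double counting gives
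$$f\,\omega(F\setminus F')\le\sum_{y\in F'}\phi(y)\,\omega(F\cap E_a(y))\le f\,\phi(F').$$
Since also $\omega(F')\le\phi(F')$, the lemma follows. ∎

**Lemma 8.** *Let $W\subseteq X$ have at least $n/100$ points, all with $\rho\le D$. Then one of the following holds.*

*(i) Some 1-optimal, 1-fair and 1-self-fair solution retains $ks$ points.*

*(ii) For all integers $1\le h\le k$ and $s\le\sigma\le t$, there are $S\subseteq X$ and $P\subseteq W$ such that $|S|\le h$, the solution $(S,P\cup S)$ is $2\sigma$-sparse,*
$$|P|\ge\frac{h\sigma\ln(t/\sigma)}{800},\qquad\text{and}\qquad\rho(y)\le d(y,S)\le\min(5D,\delta(y))\quad\text{for all }y\in P.$$

*Proof.* Let $W'=\{y\in W:|B(y,5D)|\ge t\}$.

Suppose first that $|W'|<n/200$. Then $|W\setminus W'|>kt$, so we can greedily choose $y_1,\dots,y_k\in W\setminus W'$ at pairwise distances above $5D$. Let $Y_i$ consist of $s$ points of $B(y_i,D)$, including $y_i$, and let $Y=\bigcup_iY_i$. These groups have diameter at most $2D$ and are more than $3D$ apart.

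Let $S$ be an optimal set of exactly $k$ centers for $Y$. If $e\ge1$ groups have no center, then at most $e$ groups have several. Give each of these at most $2e$ groups the single center $y_i$ instead. Their total cost falls from more than $9esD^2$ to at most $2esD^2$, and the other groups are unaffected. This is a contradiction, so every group has exactly one center.

For $z\in Y_i$, we have $\delta(z)\ge\delta(y_i)-D>4D>d(z,S)$. Moreover, $\delta_Y(z)$ is the distance from $z$ to the farthest point of $Y_i$, which is at least $d(z,S)$. This proves (i).

Now suppose that $|W'|\ge n/200$. Let $S$ consist of $h$ independent uniform samples from $X$. Each $y$ lists $X$ by increasing distance from $y$, with ties broken in advance. Let $\mathrm{rk}(y)$ be the position of the first center in this list. For $1\le i\le t$,
$$\Pr[\mathrm{rk}(y)=i]\ge\frac hn\Big(1-\frac in\Big)^{h-1}\ge\frac h{2n}.$$
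Put $F=\{y\in W':\sigma\le\mathrm{rk}(y)\le t\}$ and $\omega(y)=\sigma/\mathrm{rk}(y)$. Every $y\in F$ satisfies the distance bounds in (ii), and
$$\mathbb E\,\omega(F)\ge\frac n{200}\cdot\frac{h\sigma}{2n}\sum_{i=\sigma}^{\lfloor t\rfloor}\frac1i\ge\frac{h\sigma\ln(t/\sigma)}{400}.$$
Fix an $S$ attaining this bound. If $y\in E_3(x)$, then $E_3(x)\subseteq E_1(y)$ by (1), so $\mathrm{rk}(y)>|E_3(x)|$. Hence $\omega(F\cap E_3(x))\le\sigma$ for every $x$. Lemma 7 with $a=3$, $\phi=1$ and $f=\sigma$ gives $P$. ∎

Alternative (i) proves Theorem 6 at once. We assume from now on that no such solution exists, so (ii) holds in every application.

### A.2 When many points have similar scales

**Lemma 9.** *If $D_2\le(\alpha n)^3D_1$, then some $\alpha$-optimal, 1-fair and 7-self-fair solution retains at least $ks$ points.*

*Proof.* Put $\beta=(\alpha n)^{1/8}$. The range $[D_1,D_2]$ is covered by 24 intervals of the form $[r,\beta r]$. For one of them, the set $W$ of points with $\rho\in[r,\beta r]$ has size at least $n/96$. Apply Lemma 8 with $D=\beta r$, $h=k$ and $\sigma=s$. We get $S$ and $P$ with $|P|\ge Jks\ge32ks$, and $d(y,S)\in[r,5\beta r]$ for all $y\in P$.

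Let $\theta$ be a median of these distances. Each of the sets
$$P_0=\{y\in P:d(y,S)\le\theta\},\qquad F=\{y\in P:d(y,S)\ge\theta\}$$
contains at least half of $P$. By $2s$-sparsity, Lemma 7 applies to $F$ with
$$a=7,\qquad f=2s\theta^2,\qquad\omega(y)=\theta^2,\qquad\phi(y)=\min(d(y,S)^2,f).$$
It gives $F'$ with $\Phi:=\phi(F')\ge|P|\theta^2/4\ge4kf$. Let $Y=S\cup P_0\cup F'$. The solution $(S,Y)$ is 1-fair and $2s$-sparse. Since $|Y|\ge16ks$, it is also 7-self-fair.

For $y\in F'$, we have $d(y,S)^2\le25\beta^2\theta^2\le13\alpha^{1/4}f$, because $s\ge n^{1/4}$. Therefore $d(y,S)^2\le13\alpha^{1/4}\phi(y)$, and
$$cost(S,Y)\le|P|\theta^2+13\alpha^{1/4}\Phi\le17\alpha^{1/4}\Phi.$$

Let $T\subseteq X$ be any set of at most $k$ centers. If $d(y,x)<d(y,S)/16$, then $y\in E_{15}(x)$. So the points of $F'$ with $d(y,T)<d(y,S)/16$ have total $\phi$-weight at most $2kf\le\Phi/2$. Every other point of $F'$ pays at least $\phi(y)/256$. Thus $OPT(Y)\ge\Phi/512$, and the ratio is at most $8704\,\alpha^{1/4}\le\alpha$. ∎

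### A.3 When the scales are far apart

The next lemma finds a set that is served fairly by $k-h$ centers, and for which $h$ further centers help only by a bounded amount.

**Lemma 10.** *Suppose $D_2>n^3D_1$. Let $h\ge1$ be an integer with $3h\le k$ and $hLp\le k/1100$. There are a 3-fair, $s$-sparse solution $(S',Q)$ with $|S'|=k-h$, and a number $f\ge25nD_1^2$, such that*
$$cost(S',Q)\le521\,\alpha^{1/4}hf,\qquad cost(T,Q)\ge hf/25\quad\text{for all }T\subseteq X,\ |T|\le k.$$

*Proof.* **Step 1: a separated set.** Call a point with $\rho\ge D_2$ *heavy* if its ball of radius $nD_1$ has at least $w_1=\lceil n^{1/8}\rceil$ points, and *light* otherwise. We define $\tau$, $w$ and $V$ in two cases.

- If at least $n/8$ points are heavy, let $\tau=D_2$ and $w=w_1$. Let $V$ be a maximal set of heavy points at pairwise distances at least $\tau$. Fewer than $s$ points are at distance below $\tau$ from any one of them, so $|V|\ge n/(8s)\ge k/(8p)$.
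- Otherwise, at least $n/8$ points are light. Let $\tau=nD_1$ and $w=1$, and let $V$ be a maximal set of light points at pairwise distances at least $\tau$. Since $s/w_1\ge\log n$, we have $|V|\ge n/(8w_1)\ge k\log n/(8p)$.

In both cases $nD_1\le\tau\le D_2$ and $w\le s$. With $r=\tau/n$, every $x\in V$ has $|B(x,r)|\ge w$.

Put $\beta=2\alpha^{1/8}\sqrt w$. The nonzero distances in $X$ are covered by $I\le1+L\log(\alpha n)/\log\beta$ intervals of ratio $\beta$. Here $I\le17L$ in the first case and $I\le17L\log n$ in the second. As $|V|\ge4k$, both cases give
$$\frac{|V|-2k}{I}\ge\frac k{272\,pL}\ge4h.\tag{2}$$

**Step 2: ordering $V$.** We first choose anchors by the greedy rule of Jung et al. (2020). Scan $V$ by increasing $\delta$, and add $v$ to the initially empty set $A$ if $d(v,A)>2\delta(v)$. The balls $B(a,\delta(a))$ for $a\in A$ are disjoint, so $|A|\le k$. Every $v\in V$ satisfies $d(v,A)\le2\delta(v)$.

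Next we use the farthest-first traversal of Gonzalez (1985), modified to prefer anchors. Start with any $x_1\in V$. For $2\le j\le|V|$, let $V_j=\{x_1,\dots,x_{j-1}\}$ and $\lambda_j=\max_{v\in V}d(v,V_j)$.

- If some anchor is at distance at least $\lambda_j/4$ from $V_j$, let $x_j$ be such an anchor.
- Otherwise, let $x_j$ attain the maximum, and call it *ordinary*. Its *parent* is a nearest point of $V_j$.

The values $\lambda_j$ are nonincreasing and at least $\tau$, and $d(x_j,V_j)\ge\lambda_j/4$ always holds. An ordinary $x_j$ has $d(x_j,A)>3\lambda_j/4$, so
$$\delta(x_j)\ge3\lambda_j/8.\tag{3}$$

**Step 3: choosing the solution.** At least $|V|-2k$ ordinary points have index above $k$. By (2), some $4h$ of them have $\lambda_j\in[\lambda,\beta\lambda]$ for a common $\lambda\ge\tau$. The parent links form a forest, which we color properly with two colors. Select $2h$ of these $4h$ points with the same color, and call them *children*. No child is the parent of another.

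Let $S'$ consist of their parents, padded with points from $x_1,\dots,x_k$ to size $k-h$. Call the $k+h$ children and centers *sites*. No site comes after the last child in the order, so sites are at pairwise distances at least $\mu_0:=\lambda/4$.

Put $\mu(x)=\mu_0$ for a center and $\mu(x)=d(x,S')$ for a child. A child $x_j$ has $\mu_0\le\mu(x_j)\le\lambda_j\le4\beta\mu_0$. Distinct sites satisfy
$$d(x,x')\ge\tfrac12\max(\mu(x),\mu(x')).\tag{4}$$
This is immediate if either is a center. For children $x_i,x_j$ with $i<j$, we have $\mu(x_j)\le\lambda_j\le d(x_i,x_j)$, and then $\mu(x_i)\le d(x_i,x_j)+\mu(x_j)\le2d(x_i,x_j)$.

Let $f=w\mu_0^2$. For each site $x$, let $Q_x$ consist of $\lceil f/\mu(x)^2\rceil\le w$ points of $B(x,r)$, including $x$. Let $Q=\bigcup_xQ_x$. Since $\mu_0\ge\tau/4$ and $n$ is large,
$$r\le\mu_0/50,\qquad nr^2\le f,\qquad25nD_1^2\le f.$$
In particular, the sets $Q_x$ are disjoint.

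**Step 4: verification.**

*Fairness.* If $x$ is a center and $z\in Q_x$, then $\delta(z)\ge\rho(x)-r\ge\tau-r\ge r\ge d(z,S')$. If $x_j$ is a child and $z\in Q_{x_j}$, then (3) and $r\le\lambda_j/n$ give
$$d(z,S')\le\lambda_j+r\le3(3\lambda_j/8-r)\le3\delta(z).$$

*Sparsity.* Suppose that $z\in Q_x$ and $z'\in Q_{x'}$, with $x\ne x'$, lie in a common cell $E_7(\cdot)$. By (1), $d(z,z')<d(z,S')/3\le0.34\,\mu(x)$. By (4), $d(z,z')\ge\mu(x)/2-2r\ge0.46\,\mu(x)$, a contradiction. So each such cell contains at most $w\le s$ points of $Q$.

*Cost of $S'$.* The sets $Q_x$ of the centers cost at most $nr^2\le f$ in total. The set of a child $x$ costs at most
$$\big(f/\mu(x)^2+1\big)(2\mu(x))^2\le4f+64\beta^2\mu_0^2\le260\,\alpha^{1/4}f.$$
Summing over the $2h$ children gives the stated bound.

*Cost of $T$.* By (4), the open balls of radius $\mu(x)/4$ around the $k+h$ sites are disjoint. The set $T$ misses at least $h$ of them. For each missed ball, $Q_x$ costs at least $(f/\mu(x)^2)(\mu(x)/4-r)^2\ge f/25$. ∎

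### A.4 Completing the proof

*Proof of Theorem 6.* By Lemma 9, we may assume $D_2>(\alpha n)^3D_1$. This forces $k\ge L>3$. Choose $h$ and $\sigma$ as follows.

- For (a), let $h=\lceil k/(4\sqrt L)\rceil$ and $\sigma=\lfloor t/3\rfloor$. Then $h\le k/\sqrt L$.
- For (b), let $h=\lceil4k/J\rceil$ and $\sigma=s$. Then $h\le6401k/\ln L$.

In both cases $s\le\sigma\le t$, $h\le\lceil k/6\rceil\le k/3$, and $hLp\le6401c_0k\le k/1100$.

Take $S$ and $P$ from Lemma 8, applied to $W=\{x:\rho(x)\le D_1\}$ with $D=D_1$. Take $S'$, $Q$ and $f$ from Lemma 10. Consider the centers $S\cup S'$, of which there are at most $k$, and the retained set $Y=S\cup P\cup Q$. This solution is 3-fair, and
$$cost(S\cup S',Y)\le25nD_1^2+521\,\alpha^{1/4}hf\le522\,\alpha^{1/4}hf.$$
Since $Q\subseteq Y$, we have $OPT(Y)\ge hf/25$. The ratio is at most $13050\,\alpha^{1/4}\le\alpha$.

In (a), $|Y|\ge h\sigma/800=\Omega(n/\sqrt L)$. In (b), $|Y|\ge hsJ\ge4ks=\Omega(n\log L/L)$. In that case every cell $E_7(x)$ contains at most $2s$ points of $P$ and at most $s$ points of $Q$. The solution is therefore $3s$-sparse, and hence 7-self-fair. ∎
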